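# Supports That Are Right for the Source: Minimax Limits of Structure-based Transfer Learning under Correlated Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-based transfer learning estimates a sparse regression from a target sample and from lists of predictors, called supports, that outside sources report. Its existing guarantee of improvement requires the supports to contain the active predictors, up to a small remainder. When predictors are correlated, this can fail although no source has made an error: a source that measured only some predictors may correctly drop an active one in favor of a proxy.

We determine what such supports are worth for Gaussian designs with unknown, well-conditioned covariance, sparsity $s$ and $n\gtrsim s\log p$. Suppose that each of $K\le p$ supports has at most $s$ elements and omits signal of size at most $M\le\sigma$. Suppose also that each active predictor is conditionally independent of the response given at least one support. A polynomial-time estimator then has squared error, in probability, of order

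$$
\frac{\sigma^2s}{n}\log\Big(2K+\frac{nM^2}{\sigma^2s}\Big)+\frac{M^2s\log p}{n},
$$

capped at the Lasso rate. This rate is minimax under regularity conditions, chiefly that the supports differ, $Ks\le p^{1-\nu}$ and $M^2\ge\sigma^2s\log(2K)/n$. Under similar conditions, we obtain the minimax rate when the sources disclose which predictors they measured, and when the conditioning sets are arbitrary unknown parts of one list.

*Keywords:* structure-based transfer learning, minimax lower bound, correlated design, proxy variables, signal cancellation

## 1 Introduction

A study that cannot share its data can still publish the predictors that it found relevant. Ho, Guo and Xu (2026), hereafter HGX, ask how such supports can improve a sparse regression in a target study. Their STL estimator fits least squares on each support, combines the fits linearly, and adds a Lasso correction. Its bias is governed by the distance $\Delta$ from the true coefficient vector to the best combination of the population fits. They prove that its rate is minimax optimal for uncorrelated predictors.

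We ask how far the bias term can be improved for correlated predictors. The question arises because sources often measure different predictors, as in the methylation application of HGX. We call the set measured by a source its *platform*. Let $v,v',\eta,\eta'$ be independent standard normal variables, and put

$$
w=2v+v'+\eta,\qquad w'=v+2v'+\eta',\qquad y=v+v'+\varepsilon. \tag{1}
$$

The active predictors are $v$ and $v'$. However, $y-w/2=(v'-\eta)/2+\varepsilon$ is independent of $(v,w)$. A source with platform $\{v,w\}$ and unlimited data therefore reports $\{w\}$. A source with platform $\{v',w'\}$ reports $\{w'\}$. Both are exactly right, and together they measured everything, yet neither lists an active predictor. By the measure $\Delta$, all of the signal has been missed.

Such supports still carry information, because they say that certain partial covariances vanish. Using it raises two challenges. The first is that we do not know which source accounts for which predictor. The second is that converting partial covariances into coefficients requires the design covariance, which must be estimated.

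In this paper, we show that each challenge has an unavoidable price, and we find both prices up to constants. Let $M$ bound the signal omitted by each support, and take $\sigma=1$. Under the conditions of Section 4.4, the minimax rates are as follows. They are given in units of $s/n$ and are capped at $\log p$ and at $nM^2/s$.

| Information about the supports | Minimax rate |
|---|---|
| Each source omits nothing on its platform; platforms are reported | $\log(2K)+M^2\log p$ |
| The same, but platforms are not reported | $\log(2K+nM^2/s)+M^2\log p$ |
| One list; an unknown sublist accounts for each active predictor; $M$ bounds the total signal | $\log(nM^2)+M^2(\log p+\sqrt{s\log p})$ |

Thus supports that contain no active predictor can reduce $\log p$ to $\log\log p$ when signals are weak. When $M$ is of the order of the noise level, error-free sources give no worst-case improvement over the Lasso.

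Three lines of work are closest to ours, besides HGX. First, many methods read outside information as a statement about which coefficients are nonzero. Examples are recovery with a partly known support (Vaswani and Lu, 2010) and recent methods for language-model advice (Skinner et al., 2026; Zhang et al., 2026).

Second, the screening literature knows that cancellation can hide active predictors. It excludes cancellation by assumption (Fan and Lv, 2008; Bühlmann et al., 2010), or handles it through a Gram matrix that can be made sparse (Ke et al., 2014). We need neither condition.

Third, our estimator borrows known ingredients. Paul et al. (2008) and Jiang et al. (2016) run the Lasso on fitted values. Mak et al. (2017) and Bellec et al. (2018) combine marginal covariances with a separately estimated Gram matrix. Kundu et al. (2019) use estimating equations from reduced models, given each source's covariates and fitted coefficients. To our knowledge, none of this work determines the rates above.

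We make three contributions. First, we replace $\Delta$ by a quantity that is never larger, and give an adaptive polynomial-time estimator whose bias depends on it. Second, we prove that the two extra terms in its rate are necessary. Third, we determine how the rate changes when more, or less, is known about the sources' working models.

Sections 2 and 3 describe the problem and the estimator, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material below.

## 2 Problem Setup

We observe $Y=X\beta+\varepsilon$, with $X\in\mathbb R^{n\times p}$ having row covariance $\Sigma$. We also allow $N-n\ge0$ further rows of predictors without responses; HGX consider $N=n$. A generic observation is written $(x,y)$.

The supports $S_1,\dots,S_K\subseteq[p]$ are fixed and may be empty. Their union is $U$. The integer $s\ge1$ bounds every $|S_k|$ and the size of $S_0=\operatorname{supp}(\beta)$. The loss is $\|\widehat\beta-\beta\|_2^2$.

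Write $\|b\|_\Sigma^2=b^\top\Sigma b$. For $A\subseteq[p]$, let $\beta_A$ be $\beta$ with its entries outside $A$ set to zero, and let $\beta_A^*$ be the population regression of $y$ on $x_A$. Under a Gaussian design,

$$
\gamma_j(A):=\{\Sigma(\beta-\beta^*_A)\}_j=\operatorname{Cov}(x_j,y\mid x_A).
$$

We say that $A$ *screens off* $j$ if $\gamma_j(A)=0$. This holds for every $j\in A$. For a nonempty set $J\subseteq[K]$ of sources, define

$$
M_J=\max_{k\in J}\|\beta-\beta^*_{S_k}\|_\Sigma,\qquad
\Gamma_J^2=\sum_{j=1}^p\min\Big\{\beta_j^2,\ \min_{k\in J}\gamma_j(S_k)^2\Big\}. \tag{2}
$$

The quantity $M_J$ is the largest omitted signal, which also appears in Assumption 3 of HGX. The quantity $\Gamma_J$ is our replacement for $\Delta$. Every combination of the $\beta^*_{S_k}$ vanishes outside $U$, so

$$
\Gamma_{[K]}\le\|\beta_{U^c}\|_2\le\Delta. \tag{3}
$$

The first inequality is an equality when $\Sigma=I_p$.

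Call $S_k$ *complete* for a platform $\mathcal P_k\subseteq[p]$ if

$$
\operatorname{supp}(\beta^*_{\mathcal P_k})\subseteq S_k\subseteq\mathcal P_k .
$$

Then $\beta^*_{S_k}=\beta^*_{\mathcal P_k}$, so $S_k$ screens off all of $\mathcal P_k$. Hence $\Gamma_J=0$ if the sources in $J$ are complete and their *platforms* jointly cover $S_0$. Their supports need not cover it.

Marginal association studies also fit this description. If $S_1$ lists the predictors correlated with $y$, and we add $S_2=\varnothing$, then $\Gamma_{\{1,2\}}=0$.

## 3 Methodology

Like STL, our estimator begins with restricted least squares. It then assigns each predictor to one source, instead of giving each source a weight.

**Algorithm 1.** Split the labeled sample into folds $I_1,I_2,I_3$ of nearly equal size.

*Stage 1: local fits.* On $I_1$, compute the least-squares fit $\widehat b_k$ on each $S_k$. Also compute the Lasso with penalty $A_0\sigma\sqrt{\log p/n}$.

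*Stage 2: assignment.* Rank the sources by increasing residual sum of squares on $I_2$. Put

$$
\widehat c_k=X_{I_2}^\top(Y_{I_2}-X_{I_2}\widehat b_k)/|I_2| .
$$

Let $\widehat\Sigma$ be the sample second-moment matrix of the rows in $I_2$ and the unlabeled rows. For each $q\le K$ and each predictor $j$, let $\widehat k(j)$ minimize $|\widehat c_{kj}|$ over the $q$ best-ranked sources. Set

$$
\omega_j=|\widehat c_{\widehat k(j),j}|,\qquad \widetilde g_j=(\widehat\Sigma\,\widehat b_{\widehat k(j)})_j .
$$

*Stage 3: reconstruction and validation.* For each $q$ and each $\lambda=2^i\sigma/\sqrt n$ with $0\le i\le\lceil\log_2\log p\rceil$, minimize

$$
F(b)=\tfrac12b^\top\widehat\Sigma b-\widetilde g^\top b+\sum_j(\lambda+\omega_j)|b_j|. \tag{4}
$$

Skip any case with no minimizer. Among these solutions and the Lasso, return the candidate $\widehat\beta$ that minimizes mean squared error on $I_3$ plus $\lambda^2$. For the Lasso, the added term is zero.

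The ordinary Lasso uses the linear term $X^\top Y/n$, whose $p$ noisy entries force a penalty of order $\sigma\sqrt{\log p/n}$. In (4), each predictor sees the fitted values of its own source in place of $Y$. Noise in $Y$ can change the assignment, but this matters only for predictors on which the sources disagree, and there are few of those.

The weights $\omega_j$ protect against inactive predictors that no source screens off. For such a predictor $\widetilde g_j$ is inaccurate, and $\omega_j$ estimates the size of the error.

The algorithm solves $O(K\log\log p)$ convex quadratic programs. It does not use $s$, $M_J$, $\Gamma_J$ or the platforms.

## 4 Theoretical Properties

### 4.1 Assumptions

**Assumption 1 (Gaussian design and noise).** All predictor rows are independent $N(0,\Sigma)$, where $\Sigma$ is unknown and $\kappa^{-1}I_p\preceq\Sigma\preceq\kappa I_p$. The errors are independent $N(0,\sigma^2)$ and independent of the design. The constants $\sigma$ and $\kappa$ are known.

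**Assumption 2 (Dimensions).** We have $K\le p$ and $n\ge C_0s\log p$.

Here $C_0$, and $A_0$ in Algorithm 1, are sufficiently large constants depending only on $\kappa$. The next assumption is used only for minimax statements.

**Assumption 3 (Nondegenerate range).** We have $\kappa\ge4$, $s\ge128$ and $K\ge2$. For a fixed $\nu\in(0,1)$,

$$
Ks\le p^{1-\nu},\qquad \sigma^2s\log(2K)/n\le M^2\le\sigma^2 .
$$

Below this range of $M$, one restricted fit already has error $O_{\mathbb P}\{\sigma^2s\log(2K)/n\}$.

### 4.2 Convergence rate

Define

$$
\psi(M,\Gamma)=
\underbrace{\frac{\sigma^2s}{n}\log\Big(2K+\frac{nM^2}{\sigma^2s}\Big)}_{\text{assignment}}
+\underbrace{\frac{M^2s\log p}{N}}_{\text{covariance}}
+\underbrace{\Gamma^2}_{\text{bias}} .
$$

**Theorem 1 (Convergence rate).** Under Assumptions 1 and 2, for each $\alpha\in(0,1)$ there are $C$ and $p_0$, depending only on $(\alpha,\kappa)$, with the following property. For $p\ge p_0$, with probability at least $1-\alpha$,

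$$
\|\widehat\beta-\beta\|_2^2\le C\Big\{\frac{\sigma^2s\log p}{n}\ \wedge\min_{J\ne\varnothing:\,M_J\le\sigma}\psi(M_J,\Gamma_J)\Big\}.
$$

A minimum over an empty collection is $+\infty$.

The assignment term does not depend on $p$. The covariance term does, but it is scaled by the omitted signal $M^2$ in place of the noise variance, and unlabeled data reduce it. Sources outside $J$ may be arbitrary, and they enter only through $K$.

### 4.3 Implications: Safety and Improvement

Validation keeps the Lasso rate for all supports. The next result shows an improvement that STL cannot obtain.

Take $s$ even and $2s\le p$. Let the predictors consist of $s/2$ independent copies of $(v,v',w,w')$ from (1), together with independent standard normal variables. Give every $v_i$ and $v_i'$ the coefficient $\mu=\sigma\sqrt{\log p/n}$, and give all other predictors coefficient zero. Let $S_1$ index the $w_i$, and let $S_2$ index the $w_i'$.

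**Proposition 1 (Useful supports with no active predictor).** In this example, Assumption 1 holds with $\kappa=11$. Each support is exactly the support of the population regression on one of two platforms that partition $[p]$, and $U\cap S_0=\varnothing$. If $N=n\ge C_0s\log^2p$ and $p\to\infty$, then

$$
\|\widehat\beta-\beta\|_2^2=O_{\mathbb P}\big(\sigma^2s\log\log p/n\big).
$$

By contrast, STL with the correction penalty prescribed by HGX has squared error at least $c\,\sigma^2s\log p/n$ with probability tending to one, whatever aggregation weights it uses.

Theorem 1 complements the bound of HGX. Their bound is better when $\Delta=0$ and $M$ is of order $\sigma$, and STL can be added to Stage 3 as another candidate. We now show that no bound expressed through $M$ and $\Gamma$ can avoid the extra terms.

### 4.4 Minimax optimality

For a class $\Theta$ of pairs $(\beta,\Sigma)$, define the minimax error

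$$
\mathcal R(\Theta)=\inf\Big\{r:\ \text{some }\widetilde\beta\text{ has }\sup_\Theta\mathbb P(\|\widetilde\beta-\beta\|_2^2>r)\le1/4\Big\}.
$$

All classes include the eigenvalue bounds of Assumption 1. Throughout this subsection, $p$ is sufficiently large and constants depend only on $(\kappa,\nu)$. For given supports, let

$$
\Theta(M,\bar\Delta)=\{(\beta,\Sigma):\ \|\beta\|_0\le s,\ M_{[K]}\le M,\ \Gamma_{[K]}\le\bar\Delta\}.
$$

For $\Sigma=I_p$, the last constraint is the one that defines the minimax class of HGX.

**Theorem 2 (Minimax rate).** Suppose Assumptions 1–3 hold and $0\le\bar\Delta\le M$. Suppose the supports are not all equal, and that either $K\le1/\nu$ or $|U|\ge2sK^\nu$. Then

$$
\mathcal R\{\Theta(M,\bar\Delta)\}\asymp\frac{\sigma^2s\log p}{n}\wedge\psi(M,\bar\Delta),
$$

and Algorithm 1 attains this rate. If the covariance term is deleted, the lower bound holds even when $\Sigma$ is revealed.

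Two consequences follow for $\bar\Delta=0$. The Lasso rate can be improved in order if and only if

$$
M^2/N=o(\sigma^2/n)\qquad\text{and}\qquad 2K+nM^2/(\sigma^2s)=p^{o(1)}.
$$

The oracle rate $\sigma^2s/n$ is attainable only if $M^2=O(\sigma^2s/n)$, in which case any one support already attains it.

The next theorem shows that the dependence of the logarithm on $M$ is the price of undisclosed platforms.

**Theorem 3 (The value of reporting the platform).** Suppose Assumptions 1–3 hold and the supports are disjoint, each of size $s$. For a partition $\mathcal P=(\mathcal P_1,\dots,\mathcal P_K)$ of $[p]$ with $S_k\subseteq\mathcal P_k$, let $\Theta_{\mathcal P}$ consist of the parameters with $\|\beta\|_0\le s$ and $M_{[K]}\le M$ for which every support is complete. Then, for every such partition,

$$
\mathcal R(\Theta_{\mathcal P})\asymp\frac{\sigma^2s\log(2K)}{n}+\frac{M^2s\log p}{N},
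\qquad\text{whereas}\qquad
\mathcal R\Big(\bigcup_{\mathcal P}\Theta_{\mathcal P}\Big)\asymp\frac{\sigma^2s\log p}{n}\wedge\psi(M,0).
$$

Finally, a source may have dropped different predictors after adjusting for different parts of its list. Fix one list $U$ of size $s$. Let $\Theta_{\rm adj}(M)$ consist of the parameters with $\|\beta\|_0\le2s$ and $\|\beta\|_\Sigma\le M$ for which every active $j$ is screened off by some $A_j\subseteq U$. Treating all $2^s$ sublists as supports would be uninformative, but a different estimator still gains.

**Theorem 4 (Unknown adjustment sets).** Suppose Assumption 1 holds with $\kappa\ge4$. Let $n\ge C_0s\log p$, $128\le s\le p^{1-\nu}$ and $\sigma^2s\log s/n\le M^2\le\sigma^2$. Then

$$
\mathcal R\{\Theta_{\rm adj}(M)\}\asymp M^2\wedge\frac{\sigma^2s\log p}{n}\wedge
\Big\{\frac{\sigma^2s}{n}\log\frac{nM^2}{\sigma^2}+\frac{M^2s(\log p+\sqrt{s\log p})}{N}\Big\}.
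$$

The upper bounds in Theorems 3 and 4 are attained in polynomial time, with tuning that may depend on $s$ and $M$.

## 5 Discussion

Under correlation, overlap with the active set does not determine the value of a support. Supports that contain only proxies can remove most of the selection cost, while error-free sources can be useless in the worst case. The two obstacles have different remedies. Unlabeled target data reduce the covariance term, and disclosure of the platforms reduces the assignment term.

Our results have several limits. They assume Gaussian designs with bounded eigenvalues, hold in probability, and do not identify sharp constants. The lower bounds use cancellation between direct and indirect effects, so they do not apply under a strong faithfulness assumption. The platform interpretation also requires the sources to share the target's distribution, although Theorems 1 and 2 use only the quantities in (2). We report no numerical experiments. Sources whose distributions differ from the target's, and sources that list predictors the target did not measure, remain to be studied.

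## Supplementary Material

Each upper bound intersects a bounded number of events. We write "with high probability" when an event can be given any fixed probability below one by enlarging the constants and $p_0$. Unmarked norms are Euclidean for vectors and spectral for matrices.

### S1 Preliminary results

We use three standard facts for a sample of size $n'$.

**(F1)** Let two centered jointly Gaussian variables have standard deviations $\tau$ and $\tau'$. For $0<u\le n'$, the sample mean of their product differs from its expectation by more than $C\tau\tau'\sqrt{u/n'}$ with probability at most $2e^{-u}$. This is Bernstein's inequality (Vershynin, 2018, Sections 2.7–2.8).

**(F2)** For $d\le n'$, all singular values of an $n'\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt{n'}$, with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).

**(F3)** With probability at least $1-Ce^{-cn'}$, a design with $N(0,\Sigma)$ rows satisfies

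$$
\|Xh\|/\sqrt{n'}\ge\tfrac14\|h\|_\Sigma-9\sqrt{\max_j\Sigma_{jj}\,\log p/n'}\,\|h\|_1
$$

for all $h$ (Raskutti et al., 2010, Theorem 1).

By (F3) and Assumption 2, each Gram matrix $\widehat\Sigma$ used below satisfies, with high probability,

$$
h^\top\widehat\Sigma h\ge\|h\|^2/(64\kappa)\quad\text{whenever }\|h\|_1\le10\sqrt s\,\|h\|. \tag{S1}
$$

For a fixed $b$, put $D(b)=\|b-\beta\|_\Sigma^2$ and $\widehat D(b)=(\|Y-Xb\|^2-\|\varepsilon\|^2)/n'$. Apply (F1) to the quadratic term and to the cross term. For $u\le cn'$, with probability at least $1-4e^{-u}$,

$$
|\widehat D(b)-D(b)|\le D(b)/2+C\sigma^2u/n'. \tag{S2}
$$

The following lemma adapts the usual Lasso argument (Bickel et al., 2009).

**Lemma S1.** Let $\widehat\Sigma\succeq0$ satisfy (S1). Let $\lambda>0$, $\omega,r\in[0,\infty)^p$ and $|A|\le2s$. Suppose that

$$
|(\widetilde g-\widehat\Sigma\beta)_j|\le\omega_j+\lambda/2+r_j\ \text{ for all }j,\qquad
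\|r\|+2\|\omega_A\|\le\lambda\sqrt s,\qquad
\beta_{A^c}^\top\widehat\Sigma\beta_{A^c}\le\lambda^2s .
$$

Then (4) has a minimizer, and every minimizer $b$ satisfies $\|b-\beta_A\|\le1280\kappa\lambda\sqrt s$.

*Proof.* Put $z=\widetilde g-\widehat\Sigma\beta$ and $h=b-\beta_A$. Then

$$
F(b)-F(\beta_A)\ge\tfrac12h^\top\widehat\Sigma h-h^\top z-h^\top\widehat\Sigma\beta_{A^c}
+\sum_j(\lambda+\omega_j)|h_j|-2\sum_{j\in A}(\lambda+\omega_j)|h_j| .
$$

Also $h^\top\widehat\Sigma\beta_{A^c}\le\frac14h^\top\widehat\Sigma h+\lambda^2s$. Hence $F(b)\le F(\beta_A)$ implies

$$
\tfrac14h^\top\widehat\Sigma h+\tfrac\lambda2\|h\|_1\le(1+2\sqrt2)\lambda\sqrt s\,\|h\|+\lambda^2s .
$$

If $\|h\|\ge\lambda\sqrt s$, the right side is at most $5\lambda\sqrt s\,\|h\|$. Then (S1) applies and gives the stated bound. The sublevel set $\{F\le F(\beta_A)\}$ is therefore compact, so a minimizer exists. ∎

Take $\widetilde g=X^\top Y/n'$, $\omega=r=0$ and $A=S_0$. With (F1), the lemma gives the usual bound $C\sigma^2s\log p/n$ for the Lasso of Stage 1.

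### S2 Proof of Theorem 1

Fix a minimizing set $J$. If there is none, only Step 5 is needed. Write $M=M_J$, $\Gamma=\Gamma_J$ and $\psi=\psi(M,\Gamma)$, and put

$$
L=\log\Big(2K+\frac{nM^2}{\sigma^2s}\Big),\qquad
\bar M^2=M^2+\frac{\sigma^2\{s+\log(2K)\}}{n}.
$$

Then $\bar M^2\le2\sigma^2$ and $\bar M^2\le\sigma^2se^L/n$.

**Step 1: local fits.** For $k\in J$, the residual $y-x^\top\beta^*_{S_k}$ is independent of $x_{S_k}$ and has variance at most $2\sigma^2$. By (F2), with high probability every restricted design on $I_1$ has smallest squared singular value at least $cn$.

Given a restricted design with this property, $\widehat b_k-\beta^*_{S_k}$ is centered Gaussian, is supported on $S_k$, and has covariance at most $C\sigma^2I/n$. Thus $v_k=\Sigma(\widehat b_k-\beta^*_{S_k})$ is conditionally centered Gaussian, with

$$
\operatorname{Var}(v_{kj})\le C\sigma^2/n,\qquad\sum_j\operatorname{Var}(v_{kj})\le C\sigma^2s/n. \tag{S3}
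$$

A chi-squared tail bound and a union bound give $\max_{k\in J}D(\widehat b_k)\le C\bar M^2$ with high probability.

**Step 2: ranking.** Condition on $I_1$. Let $\widehat J$ be the shortest initial segment of the ranking that contains $J$. Apply (S2) on $I_2$ to all $K$ fits. With high probability, for a suitable constant $C_1$,

$$
J\subseteq\widehat J\subseteq J^+:=\{k:D(\widehat b_k)\le C_1\bar M^2\}.
$$

The set $J^+$ depends only on $I_1$. We analyze Stage 2 with $q=|\widehat J|$.

**Step 3: error in the linear term.** Put $c_k=\Sigma(\beta-\widehat b_k)$ and $\xi_k=\widehat c_k-c_k$, and define

$$
c_j^*=\max_{k\in J^+}|c_{kj}|,\qquad \xi_j^*=\max_{k\in J^+}|\xi_{kj}| .
$$

For $k\in J^+$, the residual $y-x^\top\widehat b_k$ has variance at most $C\sigma^2$. By (F1) with $u=3L$, we have $\mathbb P(\xi_j^*>t)\le2Ke^{-3L}$ for $t=C\sigma\sqrt{L/n}$.

Let $r_j=c_j^*\mathbf 1\{\xi_j^*>t\}$. Since $\sum_j(c_j^*)^2\le\sum_{k\in J^+}\|c_k\|^2\le CK\bar M^2$,

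$$
\mathbb E\|r\|^2\le CK^2e^{-3L}\bar M^2\le C\sigma^2s/n .
$$

Markov's inequality gives the same order for $\|r\|^2$ with high probability.

If $\xi_j^*\le t$, then $|c_{\widehat k(j),j}|\le\omega_j+t$. Otherwise, $|c_{\widehat k(j),j}|\le r_j$. Moreover, (F1) with $u=3\log p$ gives, with high probability,

$$
t':=\max_{k\in J^+}\|(\widehat\Sigma-\Sigma)(\widehat b_k-\beta)\|_\infty\le C\bar M\sqrt{\log p/N}. \tag{S4}
$$

Because $(\widetilde g-\widehat\Sigma\beta)_j=\{\widehat\Sigma(\widehat b_{\widehat k(j)}-\beta)\}_j$, we conclude that

$$
|(\widetilde g-\widehat\Sigma\beta)_j|\le\omega_j+t+t'+r_j .
$$

Since $s\log p\le N$, we also have $s(t+t')^2\le C\psi$.

**Step 4: weights on the active set.** Let $k(j)\in J$ minimize $|\gamma_j(S_k)|$, and call the minimum $\gamma_j$. Put $A=\{j\in S_0:\gamma_j\le|\beta_j|\}$, so that

$$
\Gamma^2=\sum_{j\in A}\gamma_j^2+\|\beta_{A^c}\|^2 .
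$$

As $J\subseteq\widehat J$,

$$
\omega_j\le|\widehat c_{k(j),j}|\le\gamma_j+|v_{k(j),j}|+|\xi_{k(j),j}| .
$$

The indices $k(j)$ are nonrandom, and $\operatorname{Var}(\xi_{k(j),j})\le C\sigma^2/n$. By (S3) and Markov's inequality, $\|\omega_A\|^2\le3\Gamma^2+C\sigma^2s/n$ with high probability. By (F1), also $\beta_{A^c}^\top\widehat\Sigma\beta_{A^c}\le2\kappa\Gamma^2$.

Lemma S1 therefore applies to every $\lambda\ge\lambda^*:=C\sqrt{\psi/s}$, where we may take $\lambda^*\ge\sigma/\sqrt n$. If the grid meets $[\lambda^*,2\lambda^*]$, some candidate has $D(b)+\lambda^2\le C\psi$. Otherwise $\lambda^*>\sigma\log p/\sqrt n$, and the Lasso has $D(b)\le C\psi$.

**Step 5: validation.** Condition on everything except $I_3$. Apply (S2) to each candidate with grid index $i$, using $u=i+\log(2K)+C$. Treat the Lasso as having $i=0$. Since $Ci\le4^i+C'$, with high probability all candidates satisfy

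$$
|\widehat D(b)-D(b)|\le D(b)/2+\lambda^2+C\sigma^2\log(2K)/n ,
$$

with $\lambda=0$ for the Lasso. The selection rule now gives, for every candidate,

$$
D(\widehat\beta)\le3D(b)+4\lambda^2+C\sigma^2\log(2K)/n .
$$

Apply this to the Lasso and to the candidate from Step 4. ∎

### S3 Proof of Proposition 1

One block has covariance $GG^\top$, where

$$
G=\begin{pmatrix}I&0\\H&I\end{pmatrix},\qquad H=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
$$

Its eigenvalues are $(3\pm\sqrt5)/2$ and $(11\pm\sqrt{117})/2$, which lie in $[1/11,11]$.

Let the second platform consist of all $v_i'$ and $w_i'$, and let the first contain everything else. By the identity following (1), the two platform regressions are $(\mu/2)\sum_iw_i$ and $(\mu/2)\sum_iw_i'$. Thus $\Gamma_{[2]}=0$ and $M_{[2]}^2=s\mu^2/4$. Theorem 1 gives the upper bound.

For STL, we use the optimality conditions of the Lasso, in the spirit of Bellec (2018). Its output is $b^{\rm pre}+\widehat\delta$, where $b^{\rm pre}$ is supported on $U$ and $\widehat\delta$ is the Lasso fitted to $Y-Xb^{\rm pre}$. The penalty is $\lambda_\delta=A_\delta\sigma\sqrt{\log(2p)/n}$, with $A_\delta$ a large constant. Let $h$ be its estimation error.

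By (F1) and (F2), with probability tending to one:

- $\|X^\top\varepsilon/n\|_\infty\le\lambda_\delta/2$;
- $\|Xb\|\le2\sqrt{\kappa n}\,\|b\|$ for all $s$-sparse $b$.

Compare the objective at $\widehat\delta$ and at the $2s$-sparse vector $\beta-b^{\rm pre}$. This gives $\|h\|_1\le4\sqrt{2s}\,\|h\|$. Splitting $h$ into blocks of $s$ entries of decreasing magnitude then gives $\|Xh\|\le C\sqrt n\,\|h\|$.

For $j\in S_0$, either $\widehat\delta_j=0$ and $|h_j|=\mu$, or $|X_j^\top(\varepsilon-Xh)|/n=\lambda_\delta$. In the second case, $|X_j^\top Xh|/n\ge\lambda_\delta/2$. Summing over $S_0$,

$$
s\min(\mu^2,\lambda_\delta^2/4)\le\|h\|^2+\|X_{S_0}^\top Xh/n\|^2\le C\|h\|^2 .\qquad ∎
$$

### S4 Proof of Theorem 2

Theorem 1 with $J=[K]$ gives the upper bound. For the lower bounds, fix $m$ disjoint groups of $Q$ indices each, with union $G$. A *transversal* $T$ contains one index from each group.

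**Lemma S2.** Let $m\ge32$ and $Q\ge2$. For each transversal $T$, let $\mathbb P_T$ be the law of the data under a parameter in $\Theta$ with $\beta_G=-\mu\mathbf 1_T$, or a mixture of such laws. Suppose some $\mathbb P_0$ satisfies $\mathrm{KL}(\mathbb P_T\|\mathbb P_0)\le(m/32)\log Q$ for all $T$. Then $\mathcal R(\Theta)\ge m\mu^2/8$.

*Proof.* At most $e^{0.563m}(Q-1)^{m/4}\le Q^{7m/8}$ transversals differ from a given one in fewer than $m/4$ groups. Greedy selection therefore gives at least $Q^{m/8}$ transversals whose vectors $\beta_G$ have pairwise squared distances at least $m\mu^2/2$.

Squared error below $m\mu^2/8$ identifies $T$ within this collection. By Fano's inequality, identification fails with average probability at least

$$
1-\frac{(m/32)\log Q+\log2}{(m/8)\log Q}\ge\frac12 .\qquad ∎
$$

Take $m=s-1$ and $Q_0=\lfloor p/(2s)\rfloor$. For large $p$, we have $|U^c|\ge p/2$ and $\log Q_0\ge(\nu/2)\log p$. In checking membership in the class, we use $M_{[K]}\le\|\beta\|_\Sigma$.

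**Family (a): selection within the supports.** Suppose $|U|\ge2sK^\nu$. Take $\Sigma=I_p$, $G\subseteq U$, $Q=\lfloor|U|/s\rfloor$ and $\beta=-\mu\mathbf 1_T$, with $\mu^2=\sigma^2\log Q/(16n)$.

Here $\Gamma_{[K]}=0$. Since $Q\le K$, also $\|\beta\|\le M$. The divergence from $\beta=0$ is $nm\mu^2/(2\sigma^2)=(m/32)\log Q$. As $Q\ge K^\nu$, Lemma S2 gives $\mathcal R\gtrsim\sigma^2s\log(2K)/n$.

**Family (b): bias.** Take $\Sigma=I_p$, $G\subseteq U^c$, $Q=Q_0$ and $\beta=-\mu\mathbf 1_T$, with

$$
\mu^2=(\bar\Delta^2/s)\wedge\{\sigma^2\log Q/(16n)\}.
$$

The same calculation gives $\mathcal R\gtrsim\bar\Delta^2\wedge(\sigma^2s\log p/n)$.

**A cancellation model.** Since two supports differ, we may relabel so that $1\in S_1\setminus S_2$. Let $z_1,\dots,z_p$ be independent standard normal variables, and let $T\subseteq B\subseteq G\subseteq U^c$. With $a^2=M^2/2$ and $\mu=\rho a$, define

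$$
x_j=z_j+\rho z_1\mathbf 1\{j\in B\},\qquad
y=az_1-\mu\sum_{j\in T}z_j+\varepsilon. \tag{S5}
$$

The regression coefficient is $\beta=(a+m\mu\rho)e_1-\mu\mathbf 1_T$, which is $s$-sparse.

Suppose $\rho^2|B|\le1/4$. The map from $z$ to $x$ is then within $1/2$ of the identity in spectral norm, so the eigenvalues of $\Sigma$ lie in $[1/4,9/4]$. Also $\|\beta\|_\Sigma^2=a^2(1+m\rho^2)\le M^2$.

For $j\in T$, we have $\operatorname{Cov}(x_j,y)=\rho a-\mu=0$. The vector $x_{S_2}$ is independent of $(x_j,y)$, so $S_2$ screens off $j$. The remaining active index, $1$, belongs to $S_1$. Hence $\Gamma_{[K]}=0$.

**Family (c): assignment.** In (S5), take $B=G$, so that $\Sigma$ does not depend on $T$. Put $R=nM^2/(\sigma^2s)\ge1$ and

$$
Q=\lceil2\sqrt R\rceil\wedge Q_0,\qquad\mu^2=\sigma^2\log Q/(32n).
$$

Since $Q\le3\sqrt R$ and $\log Q\le Q/e$,

$$
\rho^2|B|\le\frac{Q\log Q}{16R}\le\frac{9}{16e}<\frac14 .
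$$

The divergence from the model with the same design and $y=ax_1+\varepsilon$ is $nm\mu^2/(2\sigma^2)=(m/64)\log Q$. Thus

$$
\mathcal R\gtrsim(\sigma^2s/n)\{\log(1+R)\wedge\log p\}.
$$

If $K\le1/\nu$, this also implies the bound of family (a).

**Family (d): covariance.** In (S5), take $B=T$, $Q=Q_0$ and $\rho^2=\log Q/(32N)$. Assumption 2 gives $m\rho^2\le1/4$. Perturbing the covariance and coefficients together is a device also used by Cai and Guo (2017).

Compare with $\Sigma=I_p$ and $y=ax_1+\varepsilon$. The design rows contribute divergence $Nm\rho^2/2$, and the responses contribute $nm\mu^2/(2\sigma^2)$. Because $a\le\sigma$ and $n\le N$, each is at most $(m/64)\log Q$. Hence $\mathcal R\gtrsim M^2s\log p/N$.

Finally, $\log(2K+R)\le\log(2K)+\log(1+R)$, so the largest of the four bounds has the asserted order. Each of families (a)–(c) uses a single covariance matrix, which proves the last claim. ∎

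### S5 Proof of Theorem 3

**Upper bound with reported platforms.** In (4), take $\omega=0$ and $\widetilde g_j=(\widehat\Sigma\,\widehat b_{k(j)})_j$, where $j\in\mathcal P_{k(j)}$. Completeness gives $\gamma_j(S_{k(j)})=0$. Step 1 and (S4), with $J=[K]$, then yield

$$
|(\widetilde g-\widehat\Sigma\beta)_j|\le|v_{k(j),j}|+C\bar M\sqrt{\log p/N}.
$$

A centered Gaussian variable $v$ with variance $\tau^2$ satisfies $\mathbb E[v^2\mathbf 1\{|v|>t\}]\le3\tau^2e^{-t^2/(4\tau^2)}$. Put

$$
t=C\sigma\sqrt{\log(2K)/n},\qquad r_j=|v_{k(j),j}|\,\mathbf 1\{|v_{k(j),j}|>t\}.
$$

By (S3), each of the $K$ platforms contributes at most $C\sigma^2s/(nK)$ to the expectation of $\|r\|^2$ on the eigenvalue event of Step 1. Markov's inequality and Lemma S1, with $A=S_0$, give the upper bound.

**Lower bound with reported platforms.** Use family (a) with $Q=K$. Every support is complete there, since $\Sigma=I_p$ and $S_0\subseteq U$.

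For family (d), relabel so that $\mathcal P_2$ is a largest platform, and choose the index $1$ in $S_1$. Take $G\subseteq\mathcal P_2\setminus S_2$ and $Q=\lfloor p/(Ks)\rfloor-1\ge p^\nu-2$. The regression on $\mathcal P_1$ is $ax_1$, and the regression on every other platform is zero. All supports are complete, and the calculation in Section S4 is unchanged.

**Unreported platforms.** Completeness implies $\Gamma_{[K]}=0$, so Theorem 1 gives the upper bound. In family (c), take $\mathcal P_2=S_2\cup T$ and $\mathcal P_k=S_k$ for $k\ge3$, and put all other indices in $\mathcal P_1$.

The residual $y-ax_1$ is independent of $x_{\mathcal P_1}$, and every other platform is uncorrelated with $y$. Thus family (c) lies in $\bigcup_{\mathcal P}\Theta_{\mathcal P}$. Together with the bounds for reported platforms, this completes the proof. ∎

### S6 Proof of Theorem 4

Put $R'=nM^2/\sigma^2\ge s\log s$.

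**Upper bound.** The zero estimator and the Lasso give the first two entries of the minimum. For the third, let

$$
g=\Sigma\beta,\qquad\theta_j=\|\Sigma_{jU}\|^2,\qquad\ell_j=M\sqrt{\kappa\theta_j}.
$$

For active $j$, screening gives $g_j=(\Sigma\beta^*_{A_j})_j$. Since $\|\beta^*_{A_j}\|\le\sqrt\kappa M$, it follows that $|g_j|\le\ell_j$. Moreover, $\sum_j\ell_j^2\le\kappa^3M^2s$.

Split the $N$ design rows into two halves, and let $\widehat\theta_j$ be the inner product of the two sample versions of $\Sigma_{jU}$. By (F1) on a $1/2$-net of size $5^s$, the error of the first version has norm at most $C\sqrt{(s+\log p)/N}$ for every $j$, with high probability.

Apply (F1) to the two linear terms in $\widehat\theta_j-\theta_j$. Apply it also to the product of the two errors, conditionally on the first half. With high probability, for all $j$,

$$
|\widehat\theta_j-\theta_j|\le\theta_j/2+\tau,\qquad\tau=C\sqrt{(s+\log p)\log p}\,/N .
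$$

Thus $\widehat\ell_j=M\{2\kappa(\widehat\theta_j+\tau)_+\}^{1/2}$ satisfies $\ell_j\le\widehat\ell_j\le2\ell_j+CM\sqrt\tau$.

Let $\widehat g=X^\top Y/n$ and $\xi=\widehat g-g$. Clip $\widehat g_j$ to $[-\widehat\ell_j,\widehat\ell_j]$ to obtain $\widetilde g_j$, and set $\omega_j=|\widehat g_j-\widetilde g_j|$. For active $j$, we have $\omega_j\le|\xi_j|$. Hence $\|\omega_{S_0}\|^2\le C\sigma^2s/n$ with high probability.

Put $t=C\sigma\sqrt{\log R'/n}$ and $r_j=(2\ell_j+|g_j|)\mathbf 1\{|\xi_j|>t\}$. Considering the two values of the indicator gives

$$
|\widetilde g_j-g_j|\le\omega_j+t+r_j+CM\sqrt\tau .
$$

By (F1), $\mathbb E\|r\|^2\le CM^2s/R'=C\sigma^2s/n$. The Gram matrix $\widehat\Sigma$ of all $N$ rows satisfies $\|(\widehat\Sigma-\Sigma)\beta\|_\infty\le CM\sqrt\tau$ with high probability. Lemma S1 with $A=S_0$ and $\lambda=C(t+M\sqrt\tau)$ gives the third entry.

**Lower bound.** Family (d) lies in $\Theta_{\rm adj}(M)$, with $A_j=\varnothing$ for $j\in T$. It gives the term $M^2s\log p/N$.

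For the other terms, let $d$ be the largest power of two with $2d\le s$, and use $m=d$ groups in $U^c$. Let $f,f'\in\mathbb R^d$ be $2d$ of the listed predictors, taken to be independent standard normal variables. For $T\subseteq B\subseteq G$ and sign vectors $\zeta_j\in\{\pm1\}^d$, define

$$
x_j=z_j+\frac{\rho\,\zeta_j^\top(f-f')}{\sqrt{2d}}\quad(j\in B),\qquad
y=\frac{a\,\mathbf 1^\top(f+f')}{\sqrt{2d}}-\mu\sum_{j\in T}z_j+\varepsilon .
$$

Here $a^2=M^2/2$ and $\mu=\rho a/2$. The $z_j$ and all remaining predictors are independent standard normal variables.

Then $\|\beta\|_0\le3d\le2s$, $\beta_G=-\mu\mathbf 1_T$ and $\|\beta\|_\Sigma^2=a^2+d\mu^2$. For $j\in T$, let $A_j$ index the $d$ listed predictors on which $x_j$ loads negatively. Conditioning on them leaves

$$
\operatorname{Cov}(x_j,y\mid x_{A_j})=d\cdot\frac{\rho a}{2d}-\mu=0 .
$$

The parameter therefore lies in $\Theta_{\rm adj}(M)$ if $d\mu^2\le M^2/2$ and the matrix of loadings has spectral norm at most $1/2$.

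*Family (e).* Take $B=G$, and give every index in the $i$th group the $i$th row of a Hadamard matrix as its sign vector. Set

$$
Q=\lfloor\sqrt{R'}\rfloor\wedge Q_0,\qquad\mu^2=\sigma^2\log Q/(32n).
$$

The squared spectral norm of the loadings is $\rho^2Q=Q\log Q/(4R')\le1/4$. Also $d\mu^2\le M^2/2$, because $R'/\log R'\ge s/2$.

The design does not depend on $T$, and the divergence from the model with $T=\varnothing$ is $(d/64)\log Q$. Lemma S2 gives

$$
\mathcal R\gtrsim(\sigma^2s/n)(\log R'\wedge\log p).
$$

*Family (f).* Take $B=T$ and $Q=Q_0$, and draw the $\zeta_j$ independently and uniformly. For a small absolute constant $c$, put

$$
\rho^2=c\min\Big\{\frac{\sqrt{d\log Q}}{N},\ \frac{\log Q}{R'},\ \frac1d\Big\}.
$$

Both membership conditions hold for every choice of signs, since $d\rho^2\le c$. Let $\mathbb P_T$ be the resulting mixture, and let $\mathbb P_0$ be the model with $B=T=\varnothing$.

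Let $H$ be the $N\times d$ standard Gaussian matrix whose rows are the observed values of $(f-f')/\sqrt2$. Given the listed columns, the columns in $T$ are independent. Each is a mixture of $N(\rho H\zeta/\sqrt d,I_N)$ over $\zeta$.

Using $\mathrm{KL}\le\log(1+\chi^2)$ and $\cosh u\le e^{u^2/2}$, the divergence of one such column from $N(0,I_N)$ is at most

$$
\log\mathbb E_{\zeta,\zeta'}\exp\big(\rho^2\zeta^\top H^\top H\zeta'/d\big)\le\frac{\rho^4\|H\|^4}{2d}.
$$

By (F2), $\mathbb E\|H\|^4\le CN^2$. The design therefore contributes at most $Cc^2d\log Q$.

By the chain rule and convexity of the divergence, the responses contribute at most $nd\mu^2/(2\sigma^2)\le cd\log Q/16$. For small $c$, Lemma S2 applies and yields

$$
\mathcal R\gtrsim\frac{M^2s\sqrt{s\log p}}{N}\wedge\frac{\sigma^2s\log p}{n}\wedge M^2 .
$$

The largest of the bounds from families (d), (e) and (f) has the order stated in Theorem 4. ∎
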